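# Abortable Mutual Exclusion with $O(\sqrt{\log N/\log\log N})$ Expected RMRs per Passage

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-memory locks are commonly compared by the number of *remote memory references* (RMRs) that a process incurs in one passage. We consider $N$ asynchronous processes that communicate through atomic registers and compare-and-swap (CAS) objects. Each object holds a constant number of identifiers and unbounded sequence numbers. The schedule is chosen by a *weak adversary*, which knows the whole past but learns a coin flip only after the shared-memory operation that follows it.

In this setting the best known expected cost of an individual passage is $O(\log N/\log\log N)$, with or without aborts. For abortable locks the bound is due to Pareek and Woelfel. We give a starvation-free abortable lock in which every passage costs $O(\sqrt{\log N/\log\log N})$ RMRs in expectation. The bound is not amortized, and it holds in both the cache-coherent and the distributed shared memory model. The lock uses $O(N)$ objects, and an abort or exit always finishes within a number of steps polynomial in $N$. If one atomic swap object is also available, the expected cost of every passage is $O(1)$.

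## 1 Introduction

A *lock* solves Dijkstra's mutual exclusion problem [7]: it lets processes take turns in a critical section, one at a time. Waiting cannot be avoided, so the cost of a lock is measured by its remote memory references, the accesses that cross the processor-memory interconnect. For deterministic locks built from registers and CAS objects, the optimal cost is $\Theta(\log N)$ RMRs per passage [19, 3].

Database and real-time systems also need to withdraw a lock request that has waited too long [18]. Jayanti [13] showed that such *abortable* locks can be implemented deterministically with $O(\log N)$ RMRs.

Randomization lowers the cost by an amount that depends on what the scheduler knows. An *oblivious* adversary fixes the schedule in advance. An *adaptive* adversary sees each coin flip immediately. The *weak* adversary lies between the two. Hendler and Woelfel [11] gave a non-abortable lock with $O(\log N/\log\log N)$ expected RMRs against the adaptive adversary, and Giakkoupis and Woelfel [8] proved this optimal. Pareek and Woelfel [17] obtained the same upper bound for a starvation-free abortable lock, against the weak adversary and in the cache-coherent model. They remarked that a better bound against the weak adversary appeared difficult even without aborts.

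The smaller bounds that are known are amortized. Against the oblivious adversary, Bender and Gilbert [5] obtained $O(\log^2\log N)$ amortized RMRs, and Giakkoupis and Woelfel obtained $O(1)$ expected amortized RMRs, first without aborts [9] and then with them [10]. The lock of [10] is for the cache-coherent model and is not starvation-free. Using atomic swap, Jayanti and Jayanti [14] achieved $O(1)$ amortized RMRs deterministically. Amortized bounds allow the cost to be concentrated on a particular process. For individual passages, the deterministic abortable locks of Alon and Morrison [2] and Katzan and Morrison [15] cost $O(\log N/\log\log N)$ RMRs, using fetch-and-add on words of $\Theta(\log N)$ bits.

We reduce the bound of [17] to its square root, with the same primitives and the same adversary. To our knowledge, no bound of $o(\log N/\log\log N)$ per passage was known in this setting, even for non-abortable locks.

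**Abortable Mutual Exclusion.** An abortable lock has methods `lock()` and `release()`. A call of `lock()` either succeeds or returns $\bot$, and it may return $\bot$ only if the caller has received an abort signal. A *passage* is a call of `lock()`, followed on success by the critical section and a call of `release()`. An execution is *fair* if every process that is in a passage keeps taking steps and every critical section ends. We require three properties.

- *Mutual exclusion:* no two processes are in the critical section together.
- *Starvation freedom:* in a fair execution, every call of `lock()` returns.
- *Bounded abort and exit:* a signalled call of `lock()`, and any call of `release()`, returns within a bounded number of the caller's own steps.

### 1.1 Model

The processes are $0,\dots,N-1$, and we assume $N\ge4$. The operation $\mathrm{CAS}(O,a,b)$ changes $O$ to $b$ if its value is $a$, and reports whether it did so. Registers and CAS objects are atomic. Each holds a constant number of identifiers and sequence numbers. As in [17], sequence numbers are unbounded. Our code assigns to a CAS object only when no other process can change it, so such an assignment can be implemented by a read and a CAS.

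In the *distributed shared memory* (DSM) model, every object is local to one process, and an access by any other process is an RMR. In the *cache-coherent* (CC) model, every operation other than a read is an RMR and invalidates all cached copies of the object. A read is an RMR if the reader has no valid copy.

A *step* consists of local computation, which may include coin flips, followed by one shared-memory operation. The weak adversary starts passages, sends abort signals and chooses who takes the next step. It knows everything about all earlier steps, but not the coin flips of the step it is scheduling.

We use two standard facts.

- **(F1)** Suppose a process makes a random number $K$ of calls, each of expected cost at most $c$ given the history before the call. Then the expected total cost is at most $c\,\mathrm E[K]$.
- **(F2)** Suppose each trial in a sequence succeeds with probability at least $q$ given the history before it, and at most $m$ trials can succeed. Then the expected number of trials is at most $m/q$.

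### 1.2 Results

**Theorem 1.** *In the model of Section 1.1 there is a randomized abortable lock for $N$ processes that uses $O(N)$ registers and CAS objects and has the following properties.*

*(a) Mutual exclusion, starvation freedom, and bounded abort and exit hold for all outcomes of the coin flips. An abort or exit takes $O(N^2\log^2N)$ steps in the worst case.*

*(b) Against the weak adversary, in both the CC and the DSM model, every passage incurs*
$$O\Big(\sqrt{\log N/\log\log N}\Big)$$
*RMRs in expectation, including the cost of any abort. This holds conditionally on any history preceding the passage.*

**Corollary 2.** *If one atomic swap object is also available, Theorem 1 holds with $O(1)$ expected RMRs per passage.*

By the lower bound of [8], part (b) cannot hold against the adaptive adversary. The improvement over [17] concerns expected cost: our worst-case bound for an abort is larger than the $O(\log N/\log\log N)$ RMRs stated there.

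Section 2 presents two building blocks. Section 3 uses them to append a process to a queue, and Section 4 turns the queue into a lock. All proofs are in the appendix.

## 2 Building Blocks

**A List with Fast Deletion.** We keep *nodes* in a collection of doubly linked lists. A new node has no neighbours. Operation $\mathrm{Link}(x,y)$ makes $y$ the right neighbour of $x$. Operation $\mathrm{Delete}(x)$ *removes* $x$, which makes its two neighbours adjacent. Nothing is ever inserted between adjacent nodes.

**Condition 1.** *Each side of a node is linked at most once, and the links form no cycle. Delete$(x)$ is called at most once, and only after the Link calls for both sides of $x$ have returned.*

**Lemma 3.** *Under Condition 1, Link and Delete can be implemented with three CAS objects per node and $O(N)$ further objects, so that the following hold.*

*(a) A node $x$ is removed during Delete$(x)$ and at no other time. If a node $z$ has not been removed and has a right neighbour, then the object Right$[z]$ points to that neighbour.*

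*(b) Link takes $O(1)$ steps. Delete takes $O(N^2)$ steps in the worst case. Against the weak adversary it takes $O(1)$ expected steps, given any history before the call.*

The implementation is in Appendix A. It follows Ben-David and Blelloch [4] in helping competitors before drawing the random value that decides a conflict. Their analysis assumes an oblivious scheduler. To handle the weak adversary, we decide each conflict by the parity of three bits, one of which is drawn in the very step that creates the conflict. The worst-case bound comes from Herlihy's round-robin helping [12].

A node is either a *ticket*, which represents a passage, or a *dummy*. A *wire* is a pair (first, last) of new dummies that have been linked to each other. We write
$$\mathrm{Join}(u,v):\qquad \mathrm{Link}(u,v);\ \ \mathrm{Delete}(u);\ \ \mathrm{Delete}(v).$$
Thus Join connects two lists at their dummy ends and removes those ends.

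**Seats and Batches.** A *visit* $X$ is a record with a unique name and two wires $(X.L,X.l)$ and $(X.r,X.R)$. It stands for a list segment from $X.L$ to $X.R$ with a gap between $X.l$ and $X.r$. Other processes may carry the segment away. Its creator later closes the gap, or fills it with a list of its own.

A *seat* $s$ has three CAS objects.

- Seat$[s]$ is initially $\bot$. A visit *takes* the seat when it is stored there, and *holds* it until Seat$[s]$ is reset. A visit takes a seat at most once.
- Box$[s]$ collects these visits into *batches* numbered $1,2,\dots$. Each batch starts with a wire. The fields *front* and *back* contain the two ends of batches $k$ and $k+1$, where $k$ is another field. The fields *visit*, *num* and *hook* contain the latest visit, its batch number, and the node that is to precede it. The field *ver* is a version number. Initially $k=1$, both batches are wires, and *visit* is $\bot$.
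- Claim$[s]=(g,W)$ records that batches $1,\dots,g$ have been carried away, and supplies a wire $W$ for a new batch. Initially it is $(0,\bot)$.

Each process has a local variable *load*, which contains the two ends of the list it is carrying.

```
Update(s)
 1  repeat twice
 2     b := Box[s];  X := Seat[s];  (g,W) := Claim[s]
 3     c := b;  c.ver := b.ver+1
 4     if g = b.k then (c.k, c.front, c.back) := (g+1, b.back, W)
 5     if X ∉ {⊥, b.visit} then
          (c.visit, c.num, c.hook, c.back.last) := (X, c.k+1, c.back.last, X.R)
 6     CAS(Box[s], b, c)

Flush(s)
 7  repeat twice
 8     Update(s);  b := Box[s];  (g,W) := Claim[s]
 9     if g = b.k−1 and CAS(Claim[s], (g,W), (g+1, new wire)) then
10        Join(load.last, b.front.first);  load.last := b.front.last
```
*Figure 1: The methods of a seat.*

A successful CAS in line 6 *deposits* $X$ if the test in line 5 was true. A successful CAS in line 9 *claims* batch $g+1$. The two rounds of Update are the double refresh of Afek, Dauber and Touitou [1].

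**Lemma 4.** *Suppose every holder of $s$ completes a call of Update$(s)$ while holding the seat.*

*(a) Each visit is deposited at most once, and only while it holds $s$. It has been deposited by the end of any Update$(s)$ invoked after it took $s$.*

*(b) Batches are claimed in order, each at most once. A claimed batch receives no further deposits.*

*(c) If Flush$(s)$ is invoked after $X$ took $s$, then the batch of $X$ has been claimed when the call returns.*

## 3 The Tree Based Enqueue Operation

Let
$$\Delta=4\Big\lceil\sqrt{\log N/\log\log N}\,\Big\rceil,\qquad D=\lceil\log_\Delta N\rceil=O(\log N/\log\log N).$$
We arrange $O(N)$ seats in a tree of height $2D$, with a private leaf at height $0$ for each process. Seats at odd heights are *wide* and have up to $\Delta$ children. Seats at even heights are *narrow*, and each of them other than a leaf has one child. The root is narrow and is never flushed. Its batch 2 is the *queue*, and the first node of that batch is called *head*.

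**Climbing and stopping.** A process starts with a load that contains its ticket. At each seat that it takes, it deposits a visit and then vacates the seat. It may stop once it knows that the batch of this visit has been or will be claimed. It then puts its load into the gap of the visit. If it takes a higher seat first, it closes the gap and flushes the lower seat itself.

**Serving.** A visit *serves* by flushing all children of its seat. Every visit at a narrow seat serves. At a wide seat, serving costs $\Theta(\Delta)$, so a visit serves only if its process is able to stop there. Each process therefore pays this cost at most once.

Call a seat *guarded* if it is narrow and held, or if it is wide and both it and its parent are held. We show that a process can stop whenever the parent of its current seat has been guarded, even for an instant, since it took that seat.

**Random jumps.** A process tries to take one of its next $\Delta$ ancestors, chosen at random. If none of them is guarded, it climbs $\Omega(\Delta)$ levels with constant probability. Otherwise, with probability $1/\Delta$ it ends up directly below the lowest guarded one, and can stop. The expected number of jumps is thus $O(D/\Delta+\Delta)$.

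Trees of large degree and helping in cyclic order appear in [11]. The idea that one of two processes meeting at a tree node pays for a scan, while the other continues, comes from [17]. Processes also carry other waiting processes in [9, 10]. The random jumps and the stopping rule are what give the new bound.

**Implementation.** Each visit $X$ has a CAS object Status$[X]$ with values *new* (initially), *serving* and *over*. We regard Status$[\bot]$ as *over*. Each seat $s$ has registers Last$[s]$ and Kept$[s]$, initially $(\bot,0)$. They make it possible to find a serving visit that has already vacated $s$. A wide seat also has a register Next$[s]$ that names one of its children. Boolean conditions are evaluated lazily, from left to right.

```
Enqueue(x)
11  create dummies u,u';  Link(u,x);  Link(x,u');  load := (u,u')
12  s := own leaf;  X := new visit;  Seat[s] := X;  (j,done) := Sit(s,X)
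13  for m := 1,2,3,... while not (done or Safe(s,j))
14     X' := new visit
15     i := m mod 3;  if i = 0 then choose i uniformly from {1,...,Δ}
       v := the i-th ancestor of s, or the root if there is none
16     if CAS(Seat[v], ⊥, X') then
17        Join(X.l, X.r);  Flush(s)
18        (s,X) := (v,X');  (j,done) := Sit(s,X)
19  Join(X.l, load.first);  Join(load.last, X.r)

Sit(s,X)
20  Update(s);  b := Box[s];  j := b.num;  Join(b.hook, X.L)
21  if s is wide then { Flush(Next[s]);  advance Next[s] cyclically }
22  (Y,i) := Last[s];  if Serving(s,Y,i) then Kept[s] := (Y,i)
23  Last[s] := (X,j);  Seat[s] := ⊥
24  Serving(s,X,j);  if CAS(Status[X], new, over) then return (j,false)
25  Flush each child of s;  Status[X] := over;  Flush each child of s again
26  return (j, s is wide or s is the root)

Safe(s,j)
27  v := parent of s;  Update(v)
28  b := Box[v];       if Serving(v, b.visit, b.num) then return true
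29  (Y,i) := Last[v];  if Serving(v,Y,i) then return true
30  (Y,i) := Kept[v];  if Serving(v,Y,i) then return true
31  (g,W) := Claim[s];  return g ≥ j

Serving(v,Y,i)
32  if Status[Y] = new and (v is narrow or Safe(v,i)) then
       CAS(Status[Y], new, serving)
33  return Status[Y] = serving
```
*Figure 2: Appending a new ticket $x$ to the queue.*

**Lemma 5.** *Suppose each ticket is deleted at most once, and only after its Enqueue call has returned.*

*(a) Condition 1 holds, and head is never deleted.*

*(b) Enqueue takes $O(D\Delta N^2)$ steps in the worst case. Against the weak adversary it takes $O(\Delta+D/\Delta)$ expected steps, given any history before the call.*

*(c) In a fair execution there is a sequence $Q$ of nodes that starts with the wire of head and contains every ticket at a finite position. Consecutive nodes of $Q$ are eventually linked. Every dummy that lies between head and a ticket is eventually removed.*

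## 4 The Queue Based Abortable Lock

As in classical queue locks [16, 6], a process owns the lock when it is first in the queue. Here this means that its ticket is the right neighbour of *head*. To abort or exit, the process deletes its ticket.

Process $p$ has a register Go$[p]$, local to $p$ and initially true, and a CAS object Armed$[p]$, initially $\bot$. The name of a ticket includes its owner. We add one instruction at the end of **every** Delete call, including those made by Join: read Right$[head]$ and call Ring on the node it points to.

```
lock()
34  await (Go[p] or abort signal);  if not Go[p] then return ⊥
35  Go[p] := false;  x := new ticket;  Armed[p] := x;  Enqueue(x)
36  await (Go[p] or abort signal);  if Go[p] then return true
37  Ring(x);  Delete(x);  return ⊥

release()
38  Delete(x)

Ring(y)
39  if y is a ticket of some process q and CAS(Armed[q], y, ⊥) then
       Go[q] := true
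```
*Figure 3: The lock, for process $p$.*

Line 34 absorbs a delayed notification from an earlier, aborted passage. Appendix D shows how nodes are reused, and proves Theorem 1 and Corollary 2.

## 5 Conclusion

Against the weak adversary, $O(\sqrt{\log N/\log\log N})$ expected RMRs per passage suffice for starvation-free abortable mutual exclusion from registers and CAS objects. We have not proved a lower bound, and it remains open whether this is optimal. It would also be useful to have a version with bounded sequence numbers, or with a polylogarithmic worst-case abort.

# Appendix

Until Claim 14, we assume that every node and every visit occupies fresh memory.

## A The List with Fast Deletion

### A.1 Implementation

A node $x$ has three objects.

- Left$[x]$ is a pointer, initially nil.
- Right$[x]$ is a pointer together with an *edge bit*, initially (nil, 0).
- State$[x]$ is (idle, $k$), (active, $k,\lambda,\rho$) or *doomed*, where $k$ is a counter and $\lambda,\rho$ are bits. Initially it is (idle, 0).

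We treat nil as a doomed node whose pointers are nil. Link$(x,y)$ sets Right$[x]:=(y,0)$ and Left$[y]:=x$. There are also registers Ann$[0..N-1]$, initially nil, and a CAS object Turn, initially 0.

An active value of State$[x]$ is called an *attempt*. An attempt ends either by dooming $x$ or by being *killed*. For an attempt $a$ with counter $k$, Kill$(x,a)$ denotes CAS(State$[x]$, $a$, (idle, $k+1$)).

Let $a$ and $b$ be attempts on adjacent nodes, with $a$ on the left, and let $\gamma$ be the bit of the edge between them. Then $a$ *beats* $b$ if $\rho_a\oplus\gamma\oplus\lambda_b=0$. Otherwise $b$ beats $a$. Random bits are drawn in the step of the CAS that writes them.

```
Nbr(x,d)
40  if d = right then return Right[x]
41  y := Left[x];  (z,γ) := Right[y]
42  if z ∈ {x, nil} then return (y,γ) else return (z,γ)

Splice(x)                                  // x is doomed
43  l := Left[x];  (r,·) := Right[x];  if nil ∈ {l,r} then return
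44  CAS(Left[r], x, l)
45  e := Right[l];  if e points to x then CAS(Right[l], e, (r, random bit))

Run(x)
46  a := State[x];  if a is not active then return
47  for d in {left, right}
48     loop
49        (y,γ) := Nbr(x,d);  b := State[y]
50        if State[x] ≠ a then return
51        if b is active and beats a (using γ) then { Kill(x,a);  return }
52        if b is active then Kill(y,b)
53        if State[y] = doomed then Splice(y) else exit loop
54  CAS(State[x], a, doomed)

Try(x)
55  a := State[x]
56  if a = (idle,k) for some k then
57     for d in {left, right} do { (y,·) := Nbr(x,d);  Run(y) }
58     CAS(State[x], a, (active, k, random bit, random bit))
59  Run(x)

Delete(x)                                  // called by process p
60  Ann[p] := x
61  while State[x] ≠ doomed
62     t := Turn;  y := Ann[t mod N]
63     while Turn = t and State[y] ≠ doomed do Try(y)
64     CAS(Turn, t, t+1);  Try(x)
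65  Splice(x);  Left[x] := nil;  Right[x] := (nil,0)
```
*Figure 4: Deleting a node.*

### A.2 Analysis and Proofs of Correctness

Node $x$ is removed when the CAS in line 45 of Splice$(x)$ succeeds. Adjacency refers to the paths formed by the completed Link calls, with removed nodes left out. Adjacent nodes therefore stay adjacent until one of them is removed. Attempts on $x$ start only after Delete$(x)$ is invoked, so a node with an attempt has two neighbours.

A call Run$(x)$ *clears* $y$ *at time* $\tau$ if it exits the loop in line 53 with this $y$, and $\tau$ is the time of its preceding read of State$[y]$ in line 49.

**Claim 6.**

*(a) When a Run call dooms $x$, the nodes it cleared are not doomed and are the neighbours of $x$. In particular, two adjacent nodes are never both doomed.*

*(b) Let $y$ be the right neighbour of $x$. Then Right$[x]$ points to $y$. Moreover Left$[y]=x$, unless line 44 of Splice$(x)$ has been executed, in which case Left$[y]$ is the left neighbour of $x$. When a call Splice$(x)$ returns, $x$ has been removed.*

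*(c) Suppose Nbr$(x,d)$ is called after Delete$(x)$ was invoked, and $x$ is not doomed when it returns. Then the returned node was the $d$-neighbour of $x$ at some time during the call. If that node is not doomed on return, the returned bit is their edge bit.*

*Proof.* We use simultaneous induction on the length of the execution.

(b) When $x$ is doomed, its neighbours $l,r$ are not doomed, so its pointers are $l$ and $r$. By (a), these nodes remain undoomed neighbours of $x$ until $x$ is removed. A splice changes only pointers of the neighbours of its argument, and installs only those neighbours as values. Hence the pointers of $x$ do not change before they are reset in line 65, and no pointer to $x$ is ever installed again. Among all calls Splice$(x)$, the first CAS in line 44 and the first CAS in line 45 therefore succeed, in this order, and all others fail. A call that finds nil in line 43, or another node in line 45, finds $x$ already removed. This gives (b).

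(c) The case $d=$ right follows from (b). For $d=$ left, let $y$ be the node read in line 41. If $y$ is then the left neighbour of $x$, Right$[y]$ points to $x$ until it is reset to nil, so the call returns $y$. Otherwise $y$ is the left neighbour of the doomed left neighbour $z$ of $x$. In that case the call returns $z$ if it reads Right$[y]$ before $z$ is removed, and otherwise returns $y$, which has become the neighbour of $x$. An undoomed node is returned only if it is $y$ and Right$[y]$ was seen to point to $x$. So the bit is correct.

(a) Suppose a call Run$(x)$ for attempt $a$ clears $y$ at time $\tau$. By lines 46 and 50, $a$ is active at $\tau$. By (c) and line 53, $x$ and $y$ are adjacent at $\tau$. Lines 52 and 53 also give the following.

> (∗) Any attempt of $y$ that is active at $\tau$ has been killed by the time the loop is exited. So $y$ can be doomed only by an attempt that starts after $\tau$.

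Now suppose this call dooms $x$, and an attempt $c$ doomed $y$ earlier. At that earlier time $x$ was a neighbour of $y$. By induction, the call that doomed $y$ had cleared $x$, at some time $\tau'$. Applying (∗) to both calls gives
$$\mathrm{start}(a)<\tau<\mathrm{start}(c)<\tau'<\mathrm{start}(a),$$
a contradiction. So $y$ is not doomed, and it is still adjacent to $x$. Finally, a removal makes two undoomed nodes adjacent, so it cannot create a doomed pair. ∎

Two attempts *meet* if at some time both are active and their nodes are adjacent.

**Claim 7.** *Let $a$ be an attempt on $x$.*

*(a) While $a$ is active, $x$ has at most two different neighbours on each side.*

*(b) Run and Try take $O(1)$ steps. If Run reads $a$ in line 46, then $a$ has ended when Run returns.*

*(c) Attempt $a$ meets at most one attempt of each other node, and hence at most four attempts in all.*

*(d) If $a$ is killed, it has met an attempt that beats it. Given the history before $a$ starts, it is killed with probability at most $15/16$.*

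*Proof.* (a) Let $y$ become a neighbour of $x$ after $a$ starts, and suppose $y$ is doomed while $a$ is active. By Claim 6(a), the call that dooms $y$ has cleared $x$. It did so while the two were adjacent, and thus while $a$ was active. By (∗), $a$ has been killed, a contradiction. So only the initial neighbour on each side can be replaced.

(b) An iteration of line 48 that is followed by another one has passed line 50. By Claim 6(b,c), its node $y$ was a neighbour of $x$ during the iteration while $a$ was active, and is removed by the end of the iteration. By (a), there are at most two such iterations per side. Each of lines 50, 51 and 54 ends the call only after $a$ has ended.

(c) Suppose $a$ meets an attempt $b$ of $y$ and later another attempt $b'$ of $y$. Between these meetings, $a$ is active and $x,y$ are adjacent. The process that starts $b'$ executed line 55 after $b$ ended. By Claim 6(c), it then called Run$(x)$ in line 57. By (b), $a$ ended before $b'$ started, a contradiction.

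(d) Consider a Kill in line 51 or 52. At the preceding read of State$[y]$ in line 49, both attempts were active and their nodes were adjacent. By Claim 6(c), the correct edge bit is used. So only the loser of a meeting is killed.

A meeting begins with a successful CAS in line 58 or line 45. That step draws one of the three bits that decide the meeting, and the other two are already fixed. Whether the step begins a meeting does not depend on the bits it draws. If one step begins two meetings of $a$, it is the start of $a$, and the two meetings use the independent bits $\lambda_a$ and $\rho_a$. Thus each meeting of $a$ is decided by a fresh fair coin. There are at most four meetings, so with probability at least $2^{-4}$ attempt $a$ loses none. ∎

**Claim 8.** *Delete takes $O(1)$ expected steps and $O(N^2)$ steps in the worst case.*

*Proof.* If a call Try$(z)$ returns while $z$ is not doomed, then an attempt on $z$ was killed during the call. Indeed, by Claim 7(b), this holds for the attempt whose counter was read in line 55.

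By Claim 7(d), from any point of the execution on, the expected number of attempts on $z$ that are killed is at most $1+\sum_{i\ge1}(15/16)^i=16$. So each execution of the loop in line 61 or line 63 has at most 17 iterations in expectation. The expected bound follows from (F1).

For the worst case, consider an execution of line 63 with values $t,y$. Let $I$ be the part of it during which Turn $=t$ and $y$ is not doomed. Throughout $I$ we have Ann$[t\bmod N]=y$, and every node announced there before $y$ is doomed.

At the start of $I$, at most $N$ attempts are active. During $I$, a process executes at most two Try calls on nodes other than $y$ while finishing its current iteration of line 61. If it begins a new iteration, it reads $t$ and $y$ and stays in line 63 until $I$ ends. So at most $3N$ attempts on other nodes are active during $I$. By Claim 7(c,d), at most $3N+1$ attempts on $y$ are killed during $I$. Line 63 therefore takes $O(N)$ steps.

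Turn increases during every iteration of line 61. Let $t$ be the first value congruent to $p$ modulo $N$ to which Turn changes after $p$ executes line 60. Unless $x$ is already doomed, a process that reads this $t$ in line 62 then reads $x$. So Turn cannot pass $t$ before $x$ is doomed, and line 61 has $O(N)$ iterations. ∎

Lemma 3 follows from Claims 6 and 8.

## B Analysis of Seats and Batches

*Proof of Lemma 4.* Values of Box$[s]$ never repeat. We first show that during every Update$(s)$ call, some process executes all of lines 2–6 with a successful CAS. This is clear if one of the caller's two CAS operations succeeds. Otherwise, the value that the caller reads in its second round was installed during the call. The process that replaces this value read it during the call, as required.

(a) Applied to the holder's own Update call, this observation shows that a visit is deposited before it vacates the seat. Applied to any Update call invoked after $X$ took the seat, it shows that $X$ is deposited by the end of that call, because the successful round either reads $X$ from the seat or finds that $X$ has vacated it.

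Now consider a CAS that deposits $X$. Its process read $b$ from the box and then $X$ from the seat, and the box did not change before the CAS. By induction, all earlier deposits took place while their visits held the seat. If $X$ had been deposited before, it would therefore still be $b.visit$, contrary to line 5. So this is the first deposit of $X$, and $X$ still holds the seat.

(b) The counter $k$ increases by one only when $g=k$, and $g$ increases by one only when $g=k-1$. Hence $g\in\{k-1,k\}$ at all times. Claims take batch $k$, while deposits go to batch $k+1$. The same alternation shows that each wire stored in Claim$[s]$ starts at most one batch.

(c) Let $k_1$ and $k_2$ be the values of $b.k$ read in the two rounds of Flush. By (a), the batch number of $X$ is at most $k_1+1$. After round $i$ we have $g\ge k_i$, whether or not the caller made the claim itself. The Update in the second round therefore ensures $k_2\ge k_1+1$. So finally $g\ge k_1+1$. ∎

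## C Analysis of the Tree Based Enqueue Operation

Line 20 ensures the hypothesis of Lemma 4. By Lemma 4(a), the values *num* and *hook* read there belong to $X$. Write $j_X$ for the batch number of $X$.

Safe and Serving take $O(1)$ steps. This is because Serving calls Safe only for a wide seat, and the parent of a wide seat is narrow.

**Claim 9.** *If Safe$(s,j_X)$ returns true for a visit $X$ at $s$, then in a fair execution the batch of $X$ is eventually claimed.*

*Proof.* This is immediate if the call returns in line 31. Otherwise a visit at the parent of $s$ had status *serving* after $X$ took $s$. Its process has yet to begin the second series of flushes in line 25. Lemma 4(c) applies. ∎

**Claim 10.** *Suppose $X$ has taken $s$ by time $t$, and the parent $v$ of $s$ is guarded at time $t$. Then every call Safe$(s,j_X)$ invoked after $t$ returns true.*

*Proof.* We prove the claim first for narrow $v$ and then for wide $v$. Let $Y$ hold $v$ at time $t$. In both cases:

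> (†) After any call Serving$(v,Y,j_Y)$ that is invoked after $t$, the status of $Y$ is not *new*.

For narrow $v$, this follows from line 32. For wide $v$, the parent of $v$ is narrow and held at time $t$. The narrow case of the claim, applied to $Y$, then shows that a Safe call in line 32 returns true, which gives (†). The rest of the argument is the same in both cases.

Call a visit *useful* if it holds $v$ at time $t$ or later, and does not go directly from *new* to *over*. The process of $Y$ executes line 24 after $t$, so $Y$ is useful by (†).

Suppose the Safe call reaches line 31. If some useful visit is *over* by then, it has completed a call Flush$(s)$ in line 25, invoked after $t$. By Lemma 4(c), line 31 returns true.

So assume that no useful visit is *over* by then. By (†), every Serving call for $Y$ that is invoked after $t$ and ends by then returns true. We follow the three tests, all of which failed.

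1. After the Update in line 27, Box$[v]$ names $Y$ or a later visit. Since line 28 failed, it names a later one. So $Y$ has written Last$[v]$ and vacated the seat.
2. Since line 29 failed, Last$[v]$ names a visit later than $Y$. So the successor of $Y$ at $v$ has executed line 22. There it found $Y$ serving and stored it in Kept$[v]$.
3. Hence line 30 reads $Y$, or a later visit that was found serving. This visit is useful and not *over*, so it is still serving. Line 30 therefore returns true.

This is a contradiction. ∎

**Claim 11.** *The loop in line 13 has $O(D\Delta)$ iterations in the worst case. Against the weak adversary it has $O(\Delta+D/\Delta)$ iterations in expectation.*

*Proof.* **Worst case.** We show that process $p$ performs $O(\Delta)$ iterations with the same current seat $s$. Let $v$ be the parent of $s$. If $v$ is narrow, a failed CAS on $v$ means that $v$ is guarded, and the loop ends by Claim 10.

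Let $v$ be wide. Between two consecutive iterations with $m\equiv1\pmod3$, which try $v$, there is one that tries the parent of $v$. Suppose all three CAS operations fail. If the same visit holds $v$ at the first and the last of them, then $v$ is guarded at the middle one, and the loop would have ended. So each iteration with $m\equiv1\pmod 3$ encounters a new holder of $v$. After $\Delta+2$ of them, at least $\Delta$ consecutive holders have taken and vacated $v$ since $p$ took $s$. One of these flushed $s$ in line 21. By Lemma 4(c), the next Safe call returns true.

**Expectation.** Call an iteration with $m\equiv0\pmod3$ a *jump*. Its *window* consists of the first $\Delta$ proper ancestors of $s$, or all of them if there are fewer. Consider the configuration just before the step that executes line 16. The value $i$ is drawn in this step, so it is uniform and independent of that configuration.

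*Case a: some seat in the window is guarded.* Let $w$ be the lowest such seat.

If $w$ is the parent of $s$, then for $i=1$ the CAS fails, and the loop ends by Claim 10.

Otherwise let $u$ be the child of $w$ in the window. It is not guarded. If $u$ is narrow, this means that it is free. If $u$ is wide, it is free because its parent $w$ is held. So if $i$ selects $u$, the CAS succeeds, and $w$ is still guarded immediately afterwards. By Claim 10, applied to the new visit, this iteration is the last one.

Thus a jump in Case a is the last iteration with probability at least $1/\Delta$. By (F2), the expected number of such jumps is at most $\Delta$.

*Case b: no seat in the window is guarded.* Then every narrow seat in the window is free. Since $\Delta$ is a multiple of 4 and the root is narrow, at least $\Delta/4$ values $i>\Delta/2$ select a narrow seat. So with probability at least $1/4$, process $p$ reaches the root or climbs more than $\Delta/2$ levels. This can happen at most $4D/\Delta+1$ times. By (F2), the expected number of jumps in Case b is at most $16D/\Delta+4$.

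Every third iteration is a jump, and the claim follows. ∎

*Proof of Lemma 5.* For a given execution we define sequences of nodes, called *words*.

- The word of a batch is its wire, followed by the words of its visits in order of deposit.
- The word of the load of an Enqueue$(x)$ call is $u,x,u'$, followed by the words of the batches that the call claims, in order.
- The word of a visit $X$ is $X.L,X.l,X.r,X.R$. If its call reaches line 19 with this visit, the word of the load is inserted between $X.l$ and $X.r$.

A call claims batches only in lines 17, 21 and 25, and so only at seats strictly lower than the last seat it takes. The definition is therefore well founded, and the word of every visit is finite. By Lemma 4, each visit belongs to at most one batch and each batch to at most one load. So the maximal words are disjoint, and none of them repeats a node.

(a) Every Link call connects two consecutive nodes of a word. For each such pair, only one Link call is responsible:

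| Pair | Linked by |
|---|---|
| the two nodes of a wire | its creator |
| a ticket and its two dummies | line 11 |
| a visit and what precedes it in its batch | line 20 |
| a batch and what precedes it in a load | line 10 |
| the ends of an empty gap | line 17 |
| a load and the ends of the gap it fills | line 19 |

Hence no side is linked twice and there is no cycle. A dummy receives one link when it is created. It is deleted only by the Join that supplies its other link. This proves Condition 1. Nothing precedes *head* in its word, so *head* is never deleted.

(b) Line 25 is executed at a wide seat at most once per call, since the loop then ends. A call with $M$ iterations therefore consists of $O(M+\Delta)$ Delete calls and $O(M+\Delta)$ other steps. Now apply Claim 11, Lemma 3 and (F1).

(c) Let $Q$ be the word of batch 2 of the root. By (b), every Enqueue call in a fair execution returns. Suppose the last visit $X$ of a call is at a seat $s$ other than the root. Then Safe$(s,j_X)$ returned true, either in line 13 or in the execution of line 32 that made $X$ serve at a wide seat. By Claim 9, the batch of $X$ is claimed, and the claiming call has its last visit at a higher seat. Repeating this argument leads to a visit at the root. So every ticket occurs in $Q$.

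Only finitely many visits precede a given visit at the root, so the position of the ticket is finite. All Link and Join calls in the table are eventually completed. This links all consecutive nodes of $Q$, and removes every dummy that has both a predecessor and a successor in $Q$. ∎

## D Analysis of the Queue Based Abortable Lock

The lock satisfies the hypothesis of Lemma 5. The added Ring call increases the cost of Delete by $O(1)$ steps.

**Claim 12.** *The lock satisfies mutual exclusion and starvation freedom.*

*Proof.* For each ticket, at most one CAS in line 39 succeeds, so at most one write of true is made. Process $p$ creates its next ticket only after seeing that write in line 34. Hence, if $p$ succeeds in line 36, the write it saw was made for its current ticket $x$.

Process $p$ has not executed line 37 for $x$. So some process read $x$ from Right$[head]$. By Lemma 3(a), $x$ remains the right neighbour of *head* until $p$ deletes it. This proves mutual exclusion.

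Now consider a fair execution. By the end of a passage that created a ticket, a CAS in line 39 has succeeded for that ticket, at the latest in line 37. The corresponding write eventually takes place. So nobody waits forever in line 34.

If somebody waits forever in line 36, some ticket is never removed. Let $y$ be the first such ticket in $Q$. By Lemma 5(c), all nodes between *head* and $y$ are eventually linked and removed, and there is at least one such node. Consider the removal that makes $y$ the right neighbour of *head*. The Delete call for the removed node afterwards reads $y$ and calls Ring$(y)$. So the owner of $y$ leaves line 36 and eventually deletes $y$, a contradiction. ∎

**Claim 13.** *The step and RMR bounds of Theorem 1 hold.*

*Proof.* A process waits only on Go$[p]$. In the DSM model this register is local. In the CC model it is written at most once during each wait, and other processes apply no other operation to it. So each wait costs $O(1)$ RMRs, and it ends when an abort signal arrives.

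The rest of a passage consists of at most one Enqueue, at most one Delete and $O(1)$ further steps. By Lemmas 3 and 5, this takes $O(D\Delta N^2)=O(N^2\log^2N)$ steps in the worst case, and
$$O(\Delta+D/\Delta)=O\Big(\sqrt{\log N/\log\log N}\Big)$$
steps in expectation. Each step causes at most one RMR. ∎

**Claim 14.** *The lock can be implemented with $O(N)$ objects.*

*Proof.* After line 65, the three objects of a node have their *final* values nil, (nil, 0) and *doomed*. The final value of a Status object is *over*. An object that has reached its final value is never assigned again, and no CAS in the code expects a final value.

Let the name of a node or visit consist of an address and a unique tag, formed from its creator and a sequence number. Store the tag in each of its objects, and include it in every CAS. A read that finds a different tag returns the final value. A CAS that finds a different tag fails, as it would on the final value. Objects can therefore be reused once they are final, and the resulting execution simulates one with fresh memory. Nodes and visits that were never made known to another process can be reused at once.

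Each process needs one Status object. When it creates a visit, its previous visit is either *over* or was never stored in a seat.

Each process also keeps a private pool of nodes. It adds to the pool every node that it deletes, whoever created that node, much as in [6]. Its allocations are balanced as follows.

- The wire created in line 9 is either unused, or is compensated by the Join in line 10.
- The four nodes of a visit are either unused, or are compensated by the Join in line 20 together with the Join in line 17 or the first Join in line 19.
- The two dummies of line 11 are compensated by the second Join in line 19.
- The ticket is deleted by its owner.

At any time, a process has at most one such wire, two visits, two such dummies and one ticket that are not yet compensated. A pool of constant size thus suffices. Finally, each of the $O(N)$ seats needs a constant number of objects and four initial nodes. ∎

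Theorem 1 follows from Claims 12, 13 and 14.

*Proof of Corollary 2.* Replace the tree by a swap object Tail, which initially contains the last node of the wire of *head*. Let Enqueue$(x)$ execute line 11 and then Join(swap(Tail, $u'$), $u$). Take $Q$ to be the wire of *head*, followed by the triples $u,x,u'$ in the order of their swaps. Parts (a) and (c) of Lemma 5 then hold directly, so Claim 12 is unchanged. A passage allocates and deletes at most three nodes, in equal numbers, so $O(N)$ objects still suffice. Apart from the two waits, it takes $O(1)$ further steps. Lemma 3 gives the stated bounds. ∎
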